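# On the Complexity of Retrodiction in Stationary and Sticky Credal Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A credal chain is a Markov chain whose transition probabilities are only known to lie in given sets. Under strong independence, bounds on a later variable given earlier ones can be computed in polynomial time. We study exact inference in the opposite direction. We construct one fixed stationary chain, with positive transition probabilities and a single interval-valued parameter, for which it is NEXP-complete to decide whether an upper posterior probability of the first variable given the $n$th exceeds $1/2$. The only input is $n$, written in binary. The problem is solvable in time polynomial in $n$ if and only if E = NE. We also find where hardness begins for sticky chains, which keep their state with probability above $1/2$. With three states, inference takes polynomial time whenever the evidence has positive lower probability. With four states it is NP-complete, even for transitions arbitrarily close to the identity.

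## 1 INTRODUCTION

Credal networks extend Bayesian networks by allowing each conditional distribution to range over a convex set (Cozman, 2000). When the graph is a path, or a path with an observable leaf at each node, they give imprecise versions of Markov chains and hidden Markov models (HMMs). The basic inference asks for tight bounds on a posterior expectation. Its cost depends on whether the graph is read in terms of *strong independence* or of *epistemic irrelevance*.

Under epistemic irrelevance, inference in any tree takes polynomial time (de Cooman et al., 2010). Under strong independence, it takes polynomial time in binary polytrees (Fagiuoli and Zaffalon, 1998) but is NP-hard in ternary trees (Mauá et al., 2013, 2014). Mauá et al. also proved that the two readings agree on *predictive* queries in HMMs, where the evidence precedes the query node. Such queries are therefore tractable under strong independence. They left open the case in which evidence follows the query, which we call *retrodiction*.

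Their hard trees have a root of unbounded degree, and the instance is written into numerical parameters that differ from node to node. Temporal models are usually far more regular. They are often *stationary*, with one local model serving every step. They are often *sticky*, in that the state tends to persist. One could hope that either property extends tractability from prediction to retrodiction.

In this paper we show that stationarity does not, unless E = NE. (These are the classes of languages decidable in deterministic and nondeterministic time $2^{O(\ell)}$ on inputs of length $\ell$. Their equality implies EXP = NEXP.) Every unary language in NP can be read off the retrodictions of some stationary chain with one interval-valued parameter. Hence there is a fixed chain, with a fixed query and a fixed observation, whose length alone makes inference hard. We then show that stickiness helps by exactly one state: three-state sticky models are tractable, and four-state ones are NP-hard. Table 1 collects the results, with those proved here in boldface.

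Table 1: Exact Inference in Credal Chains, With the Length Given in Unary

| QUERY AND MODEL | STRONG | EPISTEMIC |
|---|---|---|
| Prediction | P | P |
| Retrodiction, two states | P | P |
| Retrodiction, three states, sticky | **P** | P |
| Retrodiction, three states | **NP-complete** | P |
| Retrodiction, four states, sticky | **NP-complete** | P |
| Retrodiction, the fixed chain of Corollary 1 | **P iff E = NE** | P |

Related lower bounds for Markov decision processes take the model as part of the input. Balaji et al. (2019) proved EXP-completeness of finite-horizon planning with a binary horizon. Gerlach et al. (2025) proved NP-hardness of making two reachability probabilities equal with a memoryless deterministic scheduler. The idea of fixing a translation-invariant system and giving only its size as input is taken from Gottesman and Irani (2013), whose hard systems are two-dimensional tilings and one-dimensional quantum chains.

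Our lower bounds concern exact inference, as do those of Mauá et al. for trees. With a bounded number of states there is a fully polynomial-time approximation scheme (Mauá et al., 2012).

## 2 CREDAL CHAINS

A *credal chain* has graph $X_1\to\cdots\to X_n$, and its variables take values in $\{0,\dots,d\}$. It is specified by a set $Q(X_1)$ of probability mass functions (pmfs) and, for each step $t$ and state $x$, a set $Q(X_{t+1}|x)$. All sets are polytopes given by their rational vertices. The sets of one step form its *local model*.

A *selection* for step $t$ is a matrix $T_t$ whose row $x$ is a vertex of $Q(X_{t+1}|x)$. The *strong extension* is the convex hull of the Markov chains obtained by choosing a root pmf and, separately for each step, a selection. In an HMM each $X_t$ also has a manifest child, whose conditional pmfs are chosen in the same way. We always assume that the evidence has positive lower probability. Posterior bounds are then attained at vertices of the local sets.

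A chain is *stationary* if all steps have the same local model. As usual under strong independence, the selections may still differ between steps. A chain is *sticky* if every pmf in every $Q(X_{t+1}|x)$ gives $x$ probability greater than $1/2$. It is *positive* if all entries of all selections are positive.

A local model has *one interval* if all its sets but one are singletons, and the remaining set is a segment along which mass moves between two states.

Our lower bounds use positive chains with a precise root pmf and the query

$$\overline p_n:=\max p(X_1=0\mid X_n=1),$$

where the maximum is over the strong extension. Deciding whether $\overline p_n>\alpha$, given the chain and a rational $\alpha$, is in NP, since the selections can be guessed. For fixed selections, the posterior is determined by the root pmf and the *backward vector*

$$b=T_1T_2\cdots T_{n-1}e_1,\qquad b(x)=p(X_n=1\mid X_1=x),$$

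where $e_1$ is the unit vector of coordinate 1. We view this product as a computation that starts at the evidence.

**Example 1.** *Consider the ternary local model with rows $[4,4,4]/12$, $[3,5,4]/12$ and $\mathrm{co}\{[3,4,5]/12,\,[5,4,3]/12\}$. It has one interval. Applying a selection to $b$ multiplies $b(1)-b(0)$ by $1/12$, and multiplies $b(2)-b(0)$ by $1/12$ or $-1/12$. The imprecision thus acts as an optional change of sign.*

## 3 COMPLEXITY RESULTS

We first generalize Example 1, using the method of Turakainen (1969) for embedding arbitrary matrices in stochastic ones. The two subsections then treat stationary and sticky chains.

For $b\in\mathbb R^{\{0,\dots,d\}}$, let $\Delta b:=(b(i)-b(0))_{i=1}^d$. Let $U$ be the matrix of order $d+1$ with all entries $1/(d+1)$. For a $d\times d$ matrix $A$, define $\hat A$ of order $d+1$ as follows: row 0 is zero, and $\hat A_{ij}=A_{ij}$ and $\hat A_{i0}=-\sum_jA_{ij}$ for $i,j\ge1$. A *switch* is a pair $(A^0,A^1)$ of rational matrices that differ in one entry.

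**Lemma 1.** *Let $0\le\lambda<1$ and $\varepsilon>0$, and suppose that all entries of $\varepsilon\hat A$ have absolute value less than $(1-\lambda)/(d+1)$. Then $T:=\lambda I+(1-\lambda)U+\varepsilon\hat A$ is a positive stochastic matrix whose diagonal entries exceed $\lambda$, and*

$$\Delta(Tb)=(\lambda I+\varepsilon A)\,\Delta b\quad\text{for all }b.$$

*The two matrices obtained in this way from a switch are the selections of a local model with one interval.*

*Proof.* The rows of $\hat A$ sum to zero, and $(1-\lambda)U+\varepsilon\hat A$ is positive. By definition, $\Delta(Ub)=0$ and $\Delta(\hat Ab)=A\,\Delta b$. Changing $A_{ij}$ only moves mass between $T_{ij}$ and $T_{i0}$. □

### 3.1 STATIONARY CHAINS

A *rational series* over a finite alphabet is a function on words of the form

$$W(w_1\cdots w_L)=v^\top M_{w_L}\cdots M_{w_1}u,$$

with rational matrices $M_a$ and rational vectors $u,v$. Choosing a letter changes a whole matrix, while a switch changes one entry. The next lemma shows that one switch, repeated at every step, can still imitate the choice of a word.

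The idea is to send the coordinates of a vector through the switch one at a time. A time-invariant system cannot route them by looking at a clock, so we schedule them so that each route has its own delay. Penalties make it unprofitable to treat the coordinates inconsistently or to use the switch off schedule.

**Lemma 2.** *For every rational series $W$ over $\{0,1\}$ there are a switch $(A^0,A^1)$ and a positive integer $P$ such that, for all $m\ge1$, the following are equivalent.*

1. *$W(w)<0$ for some word $w$ of length $2m$.*
2. *Some product of $Pm+2$ matrices from $\{A^0,A^1\}$ maps $e_1$ to a vector whose second coordinate is negative.*

*Proof.* Replace $u$ by $(u,-u)$, $v$ by $(v,-v)$, and $M_a$ by

$$\begin{pmatrix}M_a&-M_a\\-M_a&M_a\end{pmatrix}.$$

This preserves the sign of $W$. Writing $k$ for the new dimension and $\mathbf 1$ for the all-ones vector, we now have

$$M_a\mathbf 1=0,\qquad \mathbf 1^\top M_a=0,\qquad \mathbf 1^\top u=0. \tag{1}$$

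We may also scale $M_0,M_1,u,v$ by positive constants.

*The schedule.* Let $K=2k+1$ and $P=2^{2K+1}$. A time $t\ge1$ is an occurrence of *slot* $i\in\{1,\dots,2K\}$ if $t\equiv2^i\pmod P$. All other times are *idle*. The differences $2^i-2^j$ with $i\ne j$ are distinct nonzero integers in $(-P/2,P/2)$, so they are distinct modulo $P$.

Group the occurrences of slots, in order, into *rounds* of $K$. The times $1,\dots,Pm$ then contain $2m$ rounds. The first $2k$ slots of a round are *data slots*, labelled by the pairs $(a,j)\in\{0,1\}\times\{1,\dots,k\}$. The last is the *check slot*.

*The recurrence.* Given bits $\theta_1,\theta_2,\dots$, define *inputs* $z_t$ and *outputs* $y_t$ by

$$z_t=r_t+\sum_{l=1}^{P-1}h_l\,y_{t-l},\qquad y_t=\theta_tz_t, \tag{2}$$

with $y_t=0$ for $t\le0$. The numbers $r_t$ and $h_l$ are specified below. We call time $t$ *open* if $\theta_t=1$ and *closed* otherwise.

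Let $y^\rho_a\in\mathbb R^k$ list the outputs of the data slots $(a,j)$ in round $\rho$. Put

$$x^1=u,\qquad x^{\rho+1}=M_0y_0^\rho+M_1y_1^\rho,\qquad D^\rho=\mathbf 1^\top y^\rho_0-\mathbf 1^\top y^\rho_1 .$$

For a small rational $\eta>0$, the *intended* inputs in round $\rho$ are

$$1+x^\rho_j\ \text{ at data slot }(a,j),\qquad \eta D^\rho\ \text{ at the check slot}. \tag{3}$$

Accordingly, let $r_t=0$ at check slots, $r_t=1+u_j$ at the data slots $(a,j)$ of the first round, and $r_t=1$ at all other times.

Consecutive rounds use disjoint sets of slots. So the intended input at an occurrence $t$ of slot $i$ has the form

$$r_t+\sum_{j\ne i}H_{ij}\cdot(\text{latest output of slot }j),$$

with coefficients $H_{ij}$ that do not depend on $t$. A slot that has not yet occurred counts as zero. Set $h_l=H_{ij}$ when $l\equiv2^i-2^j\pmod P$, and $h_l=0$ when there is no such pair. This is well defined because the differences are distinct. Note that $h_1=0$.

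The $P-1$ times before an occurrence of slot $i$ contain the latest occurrence of each other slot and no further occurrences. Call a round *clean* if none of its slots has an open idle time among its $P-1$ predecessors. In a clean round, the inputs are exactly those in (3). One open idle time affects at most $2K$ consecutive slots, so it makes at most three rounds unclean.

Choose $\eta$ and the scaling so that $\sum_l|h_l|\le1/8$ and $\|u\|_\infty\le1/4$. By induction on $t$, for every choice of bits,

$$|y_t|\le2\ \text{ at all times},\qquad z_t\ge1/2\ \text{ at data slots and idle times}. \tag{4}$$

Scale $v$ so that $|v^\top(M_0y+M_1y')|<1/2$ whenever $\|y\|_\infty,\|y'\|_\infty\le2$.

*The penalties.* Let $y^\rho_*$ be the output of the check slot of round $\rho$, and define

$$C^\rho=k+D^\rho-\frac2\eta\,y^\rho_* .$$

By (4), $|C^\rho|\le B:=5k+4/\eta$. Let

$$\Pi=\sum_{\rho=1}^{2m}C^\rho+(6B+1)\sum_{t\le Pm,\ t\text{ idle}}y_t,\qquad \Phi=\Pi+v^\top x^{2m+1}.$$

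Consider a clean round whose check slot has bit $\theta$. Then $C^\rho=k+(1-2\theta)D^\rho$, that is,

$$C^\rho=\mathbf 1^\top y^\rho_\theta+\bigl(k-\mathbf 1^\top y^\rho_{1-\theta}\bigr).$$

By (1) and (3), the inputs of the data slots of each letter sum to $k$. Thus $C^\rho$ is the total input of the open data slots of letter $\theta$ and the closed data slots of letter $1-\theta$. It is zero if the open data slots are exactly those of letter $1-\theta$. Otherwise it is at least $1/2$, by (4).

If $s\ge1$ idle times are open, then at most $3s$ rounds are unclean, and

$$\Pi\ge(6B+1)s/2-3sB\ge1/2.$$

If no idle time is open, all rounds are clean. In every case, therefore, $\Pi=0$ or $\Pi\ge1/2$. In the latter case $\Phi>0$.

If $\Pi=0$, each round $\rho$ is clean and opens exactly the data slots of one letter $w_\rho$. By (1),

$$x^{\rho+1}=M_{w_\rho}(\mathbf 1+x^\rho)=M_{w_\rho}x^\rho,$$

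so $\Phi=W(w)$. Every word of length $2m$ arises from a choice of bits with $\Pi=0$. Hence condition 1 holds if and only if $\Phi<0$ for some choice of bits.

*The matrices.* Let the *configuration* at time $t\ge0$ be the vector consisting of:

- $y_t,y_{t-1},\dots,y_{t-P}$ and $z_{t+1}$;
- $r_{t+1},\dots,r_{t+2P}$ and the numbers $1$ and $t$;
- for each residue $i$ modulo $P$, the sum of the $y_s$ with $s<t$ and $t-s\equiv i$.

Every coordinate of the next configuration except $y_{t+1}$ is a fixed linear function of this one. For $z_{t+2}$ this uses $h_1=0$, and for the new value of $r$ it uses $r_{t+2P+1}=r_{t+P+1}$. The remaining rule is $y_{t+1}=\theta_{t+1}z_{t+1}$, so the bit enters through one matrix entry.

The coefficient of $y_s$ in $\Pi$ depends only on $s$ modulo $P$, and the constant term is $2km=2kt/P$ at time $t=Pm$. Hence $\Phi$ is a linear function of the configuration at time $Pm$, and this function does not depend on $m$.

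Finally, prepend two coordinates. The first is used only at the start: one step maps $e_1$ to the configuration at time 0, padded with two zeros. The second receives, at every step, the above linear function of the previous configuration. After $Pm+2$ steps it holds $\Phi$. The bits used in the first and last steps have no effect on it. □

It remains to make a rational series verify a computation. We use the classical device of encoding strings as numbers and squaring their difference, which goes back to Nasu and Honda (1969); see Rote (2024) for an exposition. An extra term makes the length of the word determine the input.

**Lemma 3.** *Let $S$ be a set of positive integers such that $\{1^m:m\in S\}$ is in NP. There are a rational series $W$ over $\{0,1\}$ and a nonconstant polynomial $\pi$ with nonnegative integer coefficients such that $m\in S$ if and only if $W(w)<0$ for some word of length $2\pi(m)$.*

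*Proof.* Take a nondeterministic one-tape machine that accepts the language in polynomial time. Write its configurations as strings in the usual way, padded with blanks. Use an alphabet of letters with two tracks, where each track holds a configuration symbol, a separator $\#$, or nothing. Let $R$ consist of the words

$$\binom{-}{c_0\#}\binom{c_0'\#}{c_1\#}\cdots\binom{c_{s-1}'\#}{c_s\#}\binom{c_s'\#}{-}\binom{-}{-}\cdots\binom{-}{-}$$

in which $c_0$ is an initial configuration on a nonempty unary input, each $c_{i+1}$ has the same length as $c'_i$ and follows from it by one move, and $c'_s$ is accepting. The language $R$ is regular. A word in $R$ describes an accepting computation if its two tracks spell the same string.

Let $\mathrm{top}(w)$ and $\mathrm{bot}(w)$ be the integers obtained by reading these strings in a large base, with a distinct nonzero digit for each symbol. Let $j(w)$ count the letters with an empty upper track whose lower track is a cell containing 1. For $w\in R$, this is the length of the input.

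Choose a nonconstant polynomial $q$ with nonnegative integer coefficients such that every $m\in S$ has an accepting computation described in at most $q(m)$ letters. With $I(\cdot)$ denoting an indicator, define

$$W'(w)=\bigl(\mathrm{top}(w)-\mathrm{bot}(w)\bigr)^2+\bigl(|w|-q(j(w))\bigr)^2+I(w\notin R)-\tfrac12 .$$

Reading a letter updates each of $\mathrm{top}$, $\mathrm{bot}$, $j$ and $|w|$ by an affine map, so these are rational series. So is the indicator of a regular language. Rational series are closed under sums and pointwise products, by direct sums and Kronecker products of matrices. Hence $W'$ is a rational series.

The first three terms are nonnegative integers, so $W'(w)<0$ if and only if all three vanish. Since $q$ is strictly increasing and descriptions can be padded, this happens for some word of length $q(m)$ exactly when $m\in S$.

To pass to bits, fix a map from $\{0,1\}^{2\ell}$ onto the alphabet. Keep one copy of the vector space for each proper prefix of a block of $2\ell$ bits. Each bit moves the vector to the copy for the extended prefix, and the last bit of a block applies the matrix of the decoded letter and returns to the empty prefix. This gives $W$, with $\pi=\ell q$. □

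We can now describe, up to a polynomial change of index, exactly which sets of lengths a positive stationary chain can single out.

**Theorem 1.** *For a set $S$ of positive integers, the following are equivalent.*

1. *The language $\{1^m:m\in S\}$ is in NP.*
2. *There are a positive stationary credal chain with a precise root pmf and a nonconstant polynomial $n(\cdot)$ with nonnegative integer coefficients such that, under strong independence, $S=\{m\ge1:\overline p_{n(m)}>1/2\}$.*

*Moreover, the local model in condition 2 can be taken to have one interval and to be arbitrarily close to uniform.*

*Proof.* Condition 2 implies condition 1 by guessing the selections.

For the converse, apply Lemma 3 and then Lemma 2 to obtain a switch. Turn it into a local model by Lemma 1, with $\lambda=0$ and a rational $\varepsilon$ as small as desired. Let the root pmf give probability $1/2$ to each of the states 0 and 2. For any selections,

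$$p(X_1=0\mid X_n=1)=\frac{b(0)}{b(0)+b(2)} .$$

This exceeds $1/2$ if and only if the second coordinate of $\Delta b$ is negative. Since $\Delta e_1=e_1$, Lemma 1 shows that $\Delta b$ is $\varepsilon^{n-1}$ times the image of $e_1$ under a product of $n-1$ matrices of the switch. All such products occur. The claim follows with $n(m)=P\pi(m)+3$. □

The passage from unary languages to exponential time in the next proof follows Book (1974).

**Corollary 1.** *There is a fixed positive stationary credal chain, whose local model has one interval, such that under strong independence:*

1. *deciding whether $\overline p_n>1/2$, given $n$ in binary, is NEXP-complete;*
2. *this question can be decided in time polynomial in $n$ if and only if E = NE.*

*Proof.* Let $\mathcal H$ consist of the binary encodings of triples $\langle M,x,1^t\rangle$ such that the nondeterministic one-tape machine $M$ accepts $x$ within $2^t$ steps. This language is in NE and is NEXP-hard. Every language in NE reduces to it in polynomial time with only a linear increase in length.

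Let $S$ contain the integers $m$ whose binary expansion is $1w$ with $w\in\mathcal H$. Since $m\ge2^{|w|}$, the unary version of $S$ is in NP. Take the chain given by Theorem 1.

The map $w\mapsto n(m)$ is computable in polynomial time, which proves NEXP-hardness. Guessing and evaluating the selections takes time $\mathrm{poly}(n)$, so the problem with binary input is in NE. This proves the first claim.

As $n(m)=2^{O(|w|)}$, an algorithm polynomial in $n$ puts $\mathcal H$ in E, and then E = NE. Conversely, if E = NE, the problem is decidable in time $2^{O(\log n)}=\mathrm{poly}(n)$. □

In the same chain, exchanging the query and the evidence nodes gives a problem solvable in time polynomial in $n$ (Mauá et al., 2013). So does replacing strong independence by epistemic irrelevance (de Cooman et al., 2010).

### 3.2 STICKY CHAINS

A standard exact method propagates sets of messages and discards the redundant ones. Its usual weakness is that the number of messages can multiply at each step. We show that for three sticky states it only grows additively.

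Call polytopes $R_1,R_2,R_3$ of nonnegative row vectors in $\mathbb R^3$ *nonsingular* if every matrix with $i$th row in $R_i$, for each $i$, is nonsingular. A sticky local model has this property, by strict diagonal dominance. The sign argument below is of the kind used by Samelson et al. (1958) for partitions of space into cones.

**Lemma 4.** *Let $C\subseteq\mathbb R^3_{\ge0}$ be a polyhedral cone with $r$ extreme rays, and let $R_1,R_2,R_3$ be nonsingular with at most $v$ vertices each. Let $C'$ be the cone generated by the vectors $Tb$, where $b\in C$ and row $i$ of $T$ lies in $R_i$. Then $C'$ has at most $r+42v^2+3$ extreme rays.*

*Proof.* Fix one generator for each extreme ray of $C$. Set aside the at most three extreme rays of $C'$ that are coordinate axes. Each remaining ray contains a vector $y=Tb$, where $b$ is one of the generators and the rows of $T$ are vertices. Assign the ray to one such $b$.

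The row vectors $\gamma$ that vanish on $y$ and are negative on all other extreme rays of $C'$ form a nonempty open subset of the plane $y^\perp$. This plane is not a coordinate plane, so we can choose such a $\gamma$ with no zero entry. Then row $i$ of $T$ maximizes $q\cdot b$ over $q\in R_i$ if $\gamma_i>0$, and minimizes it if $\gamma_i<0$. Thus $y$ is determined by $b$ and the signs of $\gamma$. At most eight rays are assigned to any generator.

It suffices to show that at most $6v^2$ generators receive more than one ray. This is clear if $r\le2$, so assume $r\ge3$. The polar cone of $C$ is then a cone over a polygon, with one facet

$$F_b=\{\xi:\xi b=0,\ \xi c\le0\text{ for all }c\in C\}$$

for each generator $b$.

Suppose that $b$ receives two rays, with data $(T,\gamma)$ and $(T',\gamma')$ and rows $q_i$ and $q'_i$. The sign patterns of $\gamma$ and $\gamma'$ differ. Where the signs agree we may take $q'_i=q_i$, since this does not change $T'b$. Both $\xi=\gamma T$ and $\xi'=\gamma'T'$ lie in $F_b$.

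Put $\gamma''=\xi'T^{-1}$, so that

$$\sum_i(\gamma''_iq_i-\gamma'_iq'_i)=0. \tag{5}$$

We claim that $\gamma''_i\gamma_i<0$ for some $i$. Suppose not. If $\gamma_i$ and $\gamma'_i$ have the same sign, the $i$th term of (5) is $(\gamma''_i-\gamma'_i)q_i$. If their signs differ, then $\gamma''_i$ is zero or has the sign of $-\gamma'_i$. The term is then the nonzero number $\gamma''_i-\gamma'_i$ times a convex combination of $q_i$ and $q'_i$. So (5) is a nontrivial linear dependence among points of $R_1,R_2,R_3$, a contradiction.

The linear function $\zeta\mapsto(\zeta T^{-1})_i$ therefore takes strictly opposite signs at $\xi$ and $\xi'$. Its kernel is the plane spanned by the other two rows of $T$, and there are at most $3v^2$ such planes. A line strictly separates points of at most two edges of a convex polygon. Hence each plane accounts for at most two facets $F_b$. □

**Theorem 2.** *Consider HMMs with three hidden states whose transition models are sticky, or more generally nonsingular, and whose emission models are arbitrary. Under strong independence, the exact lower and upper posterior expectations of a rational-valued function of any state variable can be computed in polynomial time, for any evidence of positive lower probability.*

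*Proof.* An observed state can be replaced by an observed manifest copy. Let $X_q$ be the query node, and let $v\ge2$ bound the number of vertices of a local set. Moving from $X_n$ back to $X_q$, maintain the cone generated by the vectors of likelihoods of the evidence processed so far. By Lemma 4, a transition adds $O(v^2)$ extreme rays.

An observation multiplies each coordinate $i$ by a number chosen in an interval $[l_i,u_i]$. There are three cases.

- If all $l_i$ are positive, Lemma 4 applies with $v=2$.
- If some $u_i$ is zero, the new cone lies in a plane and has at most two extreme rays.
- Otherwise, replace the zero lower bounds by positive numbers tending to zero. The cross-sections of the resulting cones converge to that of the new cone. A limit of polygons with at most $s$ vertices has at most $s$ vertices, so the bound of Lemma 4 still holds.

Every cone thus has $O(nv^2)$ extreme rays. We compute them by applying all selections to the current generators and taking a planar convex hull. Each retained generator is an actual likelihood vector, so it has polynomial bit length.

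Now fix the selections before $X_q$. If $b$ is a nonnegative combination of the retained generators, the posterior expectation obtained with $b$ is a weighted average of those obtained with the generators. It therefore suffices to optimize over the earlier selections once for each generator $b$.

To do so, truncate the HMM at $X_q$, give $X_q$ a precise observation with likelihood $b$, and query an appended copy of $X_q$. This is a predictive query, which takes polynomial time by Theorem 1 of Mauá et al. (2013) and the algorithm of de Cooman et al. (2010). □

Theorem 2 does not extend to a fourth state unless P = NP. Like Mauá et al., we reduce from the partition problem. We first use the sign change of Example 1, which violates nonsingularity. We then imitate it in a sticky chain with one spare state.

**Theorem 3.** *Fix a rational $\delta\in(0,1/2)$. Under strong independence, deciding whether $\overline p_n>\alpha$, given a positive credal chain and a rational $\alpha$, is NP-complete in each of the following cases:*

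*(a) the chain has three states;*

*(b) the chain has four states, and every transition keeps the current state with probability greater than $1-\delta$.*

*In both cases the local models can be drawn from a fixed finite list, each being precise or having one interval.*

*Proof.* Membership was noted in Section 2. The partition problem asks, for positive integers $a_1,\dots,a_m$, whether $\sum_i\sigma_ia_i=0$ for some signs $\sigma_i$. It is NP-complete (Garey and Johnson, 1979).

Let $Z=\sum_ia_i$, and let $N=2^L$ be the least power of two with $N\ge64Z^3$. Put $t_i=a_i/N$ and $\tau=Z/N$.

*Two registers.* Start with $(s,r)=(1,0)$. For $i=1,\dots,m$, execute

$$s\leftarrow s+t_ir,\qquad r\leftarrow r+t_is,\qquad r\leftarrow\pm r. \tag{6}$$

The first instruction can be built from fixed ones. Execute $s\leftarrow2s+\beta r$ for each of the $L$ bits $\beta$ of $a_i$, most significant first, and then halve $s$ a total of $L$ times. The second instruction is symmetric, and the third is a switch.

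The first two instructions of (6) together have the matrix $G(t_i)$, where

$$G(t)=I+tJ+t^2D,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad D=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

Conjugation by $\mathrm{diag}(1,-1)$ turns $G(t)$ into $G(-t)$. So the final value of $s$ is the upper left entry of $G(\sigma_mt_m)\cdots G(\sigma_1t_1)$, where $\sigma_1=1$ and the other signs are arbitrary.

Expand this entry as a polynomial in the $t_i$. Its terms of degree at most two are $1+\sum_{i<j}\sigma_i\sigma_jt_it_j$. Products of $I$, $J$ and $D$ have entries in $\{0,1\}$, so the terms of degree $k$ total at most $\tau^k$ in absolute value. With $s_0=1-\sum_ia_i^2/(2N^2)$, we get

$$\Bigl|\,s-s_0-\frac{(\sum_i\sigma_ia_i)^2}{2N^2}\Bigr|\le2\tau^3\le\frac1{32N^2}. \tag{7}$$

*Three registers.* For case (b), add a register $g$, initially zero. Replace each sign change by the following instructions: halve $g$ a total of $3L$ times, execute $g\leftarrow g\pm r$, and then execute $(r,g)\leftarrow(g,-r)$. The new value of $r$ is $\pm r+N^{-3}g$.

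One iteration multiplies the maximum norm by at most $(1+t_i)^2(1+N^{-3})$. The product of these factors is at most $e^{3\tau}<2$. Each iteration therefore adds an error of at most $2N^{-3}$ to $r$, which the later iterations at most double. The final $s$ differs from its two-register value by at most $4mN^{-3}\le1/(16N^2)$.

Let $s^*=s_0+1/(4N^2)$, which lies in $(0,2)$. By (7), both programs have the following property:

$$\begin{aligned}&\text{on a yes-instance, some choice of signs gives }s<s^*;\\&\text{on a no-instance, every choice gives }s\ge s^*+1/(8N^2).\end{aligned} \tag{8}$$

*The local models.* In case (a), apply Lemma 1 to each fixed instruction with $\lambda=0$ and $\varepsilon=1/12$, and put $\rho=1/12$.

In case (b), let $\kappa=\delta/16$. Write $g\leftarrow g\pm r$ as the sequence

$$g\leftarrow\kappa g,\qquad g\leftarrow g\pm\kappa r,\qquad g\leftarrow g/\kappa.$$

All instructions other than this small switch come from a fixed finite list of rational matrices with positive determinant. By Gaussian elimination, each is a product of rational shears and a positive diagonal matrix. A shear is a power of an arbitrarily small shear. A positive rational is a telescoping product of factors $(1+1/j)^{\pm1}$ with $j$ arbitrarily large.

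Each instruction therefore splits into a constant number of rational matrices $V$ whose entries are within $\kappa$ of those of $I$. Apply Lemma 1 with $A=V-I$ and $\lambda=\varepsilon=1-\delta$. This is allowed because $3\kappa<\delta/4$. Put $\rho=1-\delta$.

In both cases, each step of the chain acts on $\Delta b$ as $\rho$ times the corresponding matrix of the program.

*The threshold.* Starting from the evidence, place $c\ge1$ precise steps that implement the identity. Follow them by the $\ell$ steps of the program. Let the root pmf be uniform on $\{0,1\}$.

After the first $c$ steps, the backward vector has entry $b_0+\rho^c$ at state 1 and a common entry $b_0$ at the other states. The number $b_0$ is computable in time polynomial in $c$. It is at least the smallest transition probability $p_0$ in our finite list. Stochastic matrices keep entries within their range, so the final vector satisfies

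$$b_0\le b(0)\le b_0+\rho^c,\qquad b(1)-b(0)=\rho^{c+\ell}s .$$

The posterior probability of $X_1=0$ is $1/(2+\rho^{c+\ell}s/b(0))$. It exceeds

$$\alpha:=\frac{1}{2+\rho^{c+\ell}s^*/b_0}$$

if and only if $s<s^*b(0)/b_0$.

Choose $c=O(L)$ with $\rho^c/p_0\le1/(16N^2)$. Then $s^*b(0)/b_0$ lies in $[s^*,\,s^*+1/(8N^2)]$. By (8), $\overline p_n>\alpha$ holds exactly on yes-instances. The chain has $O(mL)$ nodes, and $\alpha$ is computable in polynomial time. □

## 4 CONCLUSION

We have examined how far the tractability of prediction under strong independence carries over to exact retrodiction. Unless E = NE, it does not carry over even when the model is fixed, stationary, positive and imprecise in a single parameter. For sticky models it carries over with three states and, unless P = NP, not with four.

Two questions remain. The chain of Corollary 1 has a very large number of states, and we do not know how few would suffice. It is also not sticky, while the hard sticky chains of Theorem 3 are not stationary. The complexity of retrodiction in chains that have both properties and at least four states is left open.
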